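# Short proofs of ergodicity and least-squares asymptotics for RRC-GARCH count time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Liu & Yuan (2024) is the strong consistency and asymptotic normality of weighted least squares in the random rounded count-valued GARCH (RRC-GARCH) model. This note gives a short, self-contained proof, including the ergodic theory behind it. Ergodicity follows from a scalar moment recursion and the existence of one state that can be reached from all others. Normality follows from a second-moment inequality for martingales and an average over a ball. No drift criterion, second derivative or chaining argument is used. An example shows that the auxiliary ergodic proposition of Liu & Yuan needs a correction, which is supplied. For their three link functions, the irreducibility assumption is also removed.

**Keywords:** Asymptotic normality, Conditional least squares, Count time series, Ergodicity, Random rounding operator

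## 1 Introduction

Count time series are often described by a recursion for the conditional mean, passed through a nonnegative link so that the coefficients may have either sign (Weiß et al., 2022). Liu & Yuan (2024), hereafter LY, combine such a recursion with random rounding. Their Theorems 4.1 and 4.2 state that the weighted least-squares (WLS) estimator is strongly consistent and asymptotically normal. Both rest on an ergodic theorem, their Proposition 3.1.

Kachour (2009) proves a prototype of that proposition by bounding powers of a companion matrix and invoking a Lyapunov criterion. On an uncountable state space, this method also needs petite sets and Harris recurrence (Meyn & Tweedie, 2009). Contraction and coupling methods avoid irreducibility but use a Lipschitz link (Neumann, 2011; Aknouche & Francq, 2021; Lu & Zhu, 2026).

Normality of conditional least squares is classically obtained from second derivatives (Klimko & Nelson, 1978; Aknouche & Francq, 2023). However, the hypotheses of LY control only first derivatives, and their Laplace link has no second derivative at zero. One must then bound a remainder uniformly in the parameter. Newey & McFadden (1994, Theorem 7.1) assume such a bound. The standard proof from a square-integrable Lipschitz constant uses chaining, a peeling argument for the rate, and an equicontinuity theorem. See van der Vaart (1998, Theorem 5.23) for independent data and Nishiyama (2000) for the martingale tools.

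The present proof simplifies these routes in three ways.

- **(a)** A scalar inequality for $L^k$ norms replaces the companion matrix and the drift criterion.
- **(b)** Irreducibility forces an accessible state. This gives uniqueness and ergodicity without petite sets or aperiodicity.
- **(c)** One weighted norm controls the remainder at all scales, so the rate and the limit law follow together without entropy bounds.

Theorems 4.1 and 4.2 of LY are proved in full. Their Proposition 3.1 is false as printed, so a corrected version is proved instead.

Section 2 recalls the model. Sections 3 and 4 state the results, and Section 5 gives attributions and limitations. The proofs are in Section S1 of the Supplementary Material, included below.

## 2 Background and the RRC-GARCH model

For $x\ge0$ and $U\in(0,1)$, the random rounding operators are
$$
\odot_1(x,U)=\lfloor x+U\rfloor,\qquad \odot_2(x,U)=\#\{j\in\mathbb Z_+:z_j\le x\},
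$$
where $z_j=Uj^2+(1-U)(j+1)^2$. These agree with the definitions in LY, since $j^2<z_j<(j+1)^2$ and $z_j\le x$ means $U\ge\{(j+1)^2-x\}/(2j+1)$.

Let $M$ be a measurable link with $0\le M(x)\le s_0+x^+$, and let $0<\tau\le1$. The RRC-GARCH$(p_1,p_2)$ model is
$$
\mu_t=M\Big(c+\sum_{i=1}^{p_1}\phi_iX_{t-i}+\sum_{j=1}^{p_2}\psi_j\mu_{t-j}\Big),\tag{2.1}
$$
$$
X_t=N_t-J_t+J_t\zeta_t,\qquad N_t=\odot_1(\mu_t,U_{1t}),\qquad J_t=\odot_2(N_t^{2\tau},U_{2t}).\tag{2.2}
$$
Here $p_1\ge1$, $p_2\ge0$, and the coefficients at the highest lags are nonzero. The vectors $V_t=(U_{1t},U_{2t},\zeta_t)$ are i.i.d., have independent components, and are independent of the past. The first two components are uniform on $(0,1)$, and $\zeta_t$ is a count with mean one and finite variance.

Put $p=\max(p_1,p_2)$. Then
$$
\mathbf U_t=(X_t,\mu_t,\dots,X_{t-p+1},\mu_{t-p+1})
$$
is a Markov chain on $\mathbb E=(\mathbb Z_+\times\mathbb R_+)^p$. Write $\pi$ for its kernel, $\mathbb P_u$ for its law from $u$, and $\mathcal F_t=\sigma(\mathbf U_s:s\le t)$. Since $J_t\le\lceil N_t^\tau\rceil\le N_t\le\mu_t+1$ and $E\lfloor x+U\rfloor=x$,
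$$
0\le X_t\le\mu_t+1+(\mu_t^\tau+2)\zeta_t,\qquad E(X_t\mid\mathcal F_{t-1})=\mu_t.\tag{2.3}
$$

The parameter $\theta=(c,\phi_1,\dots,\phi_{p_1},\psi_1,\dots,\psi_{p_2})^{\mathsf T}$ has dimension $d=1+p_1+p_2$. Let $\Theta_0=\{\theta:\sum|\phi_i|+\sum|\psi_j|<1\}$.

**Remark 2.1.** LY use the ReLU, softplus and Laplace links. All three are 1-Lipschitz, and the last two are strictly increasing.

## 3 Ergodicity and stationarity

Consider the following conditions.

1. The chain is irreducible: for some nonzero measure $\nu$, every set of positive $\nu$-measure is reached from every state with positive probability.
2. $E\zeta_t^k<\infty$ for some $k\ge2$.
3. $\rho=\sum\phi_i^++\sum\psi_j^+<1$.
4. $0<\tau<1$.

They follow from the conditions of LY's Proposition 3.1. For Condition 3, LY assume that $1-\sum_j(\phi_j^++\psi_j^+)z^j$ has no zero in the closed unit disc, so it is positive at $z=1$. Their assumptions of aperiodicity and on the roots of $1-\sum_j\psi_jz^j$ are not needed.

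From a fixed starting point the chain can reach only countably many states. Under Condition 1 these states carry $\nu$, so $\nu(\{a\})>0$ for some $a$. Hence
$$
\mathbb P_u(T<\infty)>0\quad\text{for all }u\in\mathbb E,\qquad T=\inf\{t\ge1:\mathbf U_t=a\}.\tag{3.1}
$$
Let $\mathbb E_*=\{u:\mathbb P_u(T<\infty)=1\}$.

**Proposition 3.1.** *Assume Conditions 1–4. An invariant probability $\lambda$ exists if $M$ is continuous or $p_2=0$. Whenever $\lambda$ exists, the following hold.*

1. *It is unique, $\lambda(\{a\})>0$, and the stationary chain is ergodic.*
2. *A state $u$ satisfies*
$$
\frac1n\sum_{t=1}^ng(\mathbf U_t)\to\lambda(g)\quad\mathbb P_u\text{-a.s., for every }g\in L_1(\lambda),\tag{3.2}
$$
*if and only if $u\in\mathbb E_*$. Moreover $\lambda(\mathbb E_*)=1$, and $\mathbb E_*=\mathbb E$ if $p_2=0$.*
3. *The stationary solution has $EX_t^k<\infty$.*

LY assert existence for every link, and (3.2) for every $u$. Neither assertion holds in that generality.

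**Remark 3.1** (Counterexamples). Take $p_1=p_2=1$ and $\theta=(0,-1/2,1/4)^{\mathsf T}$, which satisfies both root conditions of LY. Let $M(x)=x$ for $x>0$ and $M(x)=m$ for $x\le0$, where $m\in\{0,1/2\}$.

Since $\mu_{t+1}\le\max(\mu_t/4,m)$, eventually $\mu_t\le1/2$. Then $\mu_{t+1}=m$ if $X_t\ge1$ or $\mu_t=0$. Thus $a=(0,m)$ is accessible from every state, and the chain is irreducible. It is also aperiodic: $a$ is absorbing if $m=0$, and returns in two and in three steps are possible if $m=1/2$.

Start at $u=(0,1/2)$. By Markov's inequality, all counts vanish with probability at least $1-\sum_{t\ge1}4^{-t}/2=5/6$. On that event $\mu_t=4^{-t}/2$ and $T=\infty$.

- For $m=0$, which is the ReLU link, $\lambda=\delta_a$ and (3.2) fails for $g=1_{\{a\}}$.
- For $m=1/2$ we have $a=u\notin\mathbb E_*$. By Proposition 3.1, no invariant probability exists.

**Remark 3.2** (Strictly increasing links). If $M$ is injective and $p_2\ge1$, then (2.1) can be solved for $\mu_{t-p_2}$. So $\mathbf U_t$ and the counts up to time $t$ determine $\mu_0$. Only countably many values of $\mu_0$ then allow a visit to $a$, contradicting (3.1). For the Laplace and softplus links, LY's proposition is therefore true as printed, but it is vacuous when $p_2\ge1$. Related singular behaviour is known for Poisson autoregressions (Neumann, 2011).

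The next proposition covers those models. It is not needed to prove LY's theorems under their own hypotheses.

**Proposition 3.2.** *Let $M$ be 1-Lipschitz, $\theta\in\Theta_0$ and $0<\tau\le1$. Then the chain has a unique invariant probability, and the stationary solution is ergodic with $EX_t<\infty$.*

## 4 Conditional least-squares estimation

As in LY, the data come from a stationary solution indexed by $\mathbb Z$, and $\theta$ lies in a compact set $\Theta\subset\Theta_0$. For $b\in\Theta$, let $\mu_t(b)$ solve (2.1) with coefficients $b$ and the observed counts. Both $\mu_t(b)$ and the weights $W_t>0$ are fixed measurable functions of $(\mathbf U_{t-1},\mathbf U_{t-2},\dots)$. The WLS estimator $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
$$
Q_n(b)=\sum_{t=1}^n\ell_t(b),\qquad \ell_t(b)=W_t\{X_t-\mu_t(b)\}^2.
$$
Two conventions implicit in LY are in force: $\mu_t(\theta)=\mu_t$, and $\mu_t(b)$ is continuous in $b$, so that the minimum is attained.

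**Theorem 4.1.** *Assume Conditions 1–4, or the hypotheses of Proposition 3.2. Suppose that*

- *(i) $\mathbb P\{\mu_t(b)\ne\mu_t(\theta)\}>0$ for each $b\in\Theta\setminus\{\theta\}$;*
- *(ii) $E\sup_{b\in\Theta}\ell_t(b)<\infty$.*

*Then $\hat\theta_n\to\theta$ almost surely.*

**Theorem 4.2.** *In addition, let $\mu_t(\cdot)$ be differentiable on an open ball $\mathcal B\subset\Theta$ centred at $\theta$. Put $e_t=X_t-\mu_t$, $g_t=\nabla\mu_t(\theta)$ and*
$$
G_t=\sup_{b\in\mathcal B}|\nabla\mu_t(b)|,\qquad S_t=\sup_{b\in\mathcal B}\big|W_t\{X_t-\mu_t(b)\}\nabla\mu_t(b)\big|.
$$
*Suppose that $E(W_tG_t^2)<\infty$, $ES_t^2<\infty$, and $K_1=E(W_tg_tg_t^{\mathsf T})$ is positive definite. Then*
$$
\sqrt n(\hat\theta_n-\theta)\Rightarrow N(0,K_1^{-1}\Gamma_1K_1^{-1}),\qquad\Gamma_1=E(W_t^2e_t^2g_tg_t^{\mathsf T}).
$$

LY take the supremum in $S_t$ over all of $\Theta$, so their hypotheses imply these.

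**Remark 4.1.** The two conventions hold automatically for a 1-Lipschitz link. Let $\beta=\max_\Theta\sum|\psi_j|<1$ and choose $\gamma\in(0,1)$ with $\beta<\gamma^p$. Give sequences $(m_s)_{s\le t}$ of continuous functions on $\Theta$ the norm $\sup_s\gamma^{t-s}\max_\Theta|m_s|$. The sequences $(X_s)$ and $(\mu_s)$ have finite norm a.s., because their means are finite. The right side of (2.1) is then a contraction with constant $\beta\gamma^{-p}$, and its fixed point is $\mu_s(\cdot)$. Uniqueness of the fixed point at the single value $b=\theta$ gives $\mu_s(\theta)=\mu_s$.

## 5 Discussion

The main saving is Lemma S2, which does the work of chaining, peeling and equicontinuity. Its two ingredients are known: the martingale inequality in $L^q$ (see Pinelis, 1994), and the averaging proof of Morrey's inequality (Evans, 2010, Section 5.6). Both are reproved below. Sobolev inequalities are used for statistical random fields under higher moment assumptions (Yoshida, 2011), and type 2 arguments give central limit theorems for Lipschitz processes (Zinn, 1977). Here the high power is integrated only over the parameter, so second moments suffice. A weight in that integral removes the need for a preliminary rate.

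The existence argument is that of Krylov & Bogoliubov (1937), and the consistency argument is that of Wald (1949). The final comparison of quadratics is standard (van der Vaart, 1998). Proposition 3.2 uses the stochastic-order idea of Aknouche & Francq (2021); the added observation is that double random rounding is monotone.

The online supplement of LY was not available to me, so the comparisons above are with the methods cited in Section 1. LY's further results on estimated weights and variance parameters (their Theorems 4.3–4.5) are not treated.

## Supplementary Material

### S1 Proofs

The proofs use Prokhorov's theorem, martingale convergence, Birkhoff's theorem, and the following central limit theorem (Billingsley, 1961, with the Cramér–Wold device). If $(y_t)$ is a stationary, ergodic, square-integrable martingale difference sequence in $\mathbb R^d$, then $n^{-1/2}\sum_{t\le n}y_t\Rightarrow N(0,Ey_1y_1^{\mathsf T})$. The letter $C$ denotes finite constants.

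#### Proof of Proposition 3.1

*Moment bound.* Fix a starting state, and choose $\varepsilon>0$ with $\rho'=(1+\varepsilon)\rho<1$. By (2.3), independence, Jensen's inequality and $\tau<1$,
$$
\|X_t\|_k\le\|\mu_t\|_k+1+(\|\mu_t\|_k^\tau+2)\|\zeta_1\|_k\le(1+\varepsilon)\|\mu_t\|_k+C.
$$
Also $\mu_t\le s_0+c^++\sum\phi_i^+X_{t-i}+\sum\psi_j^+\mu_{t-j}$. So $m_t=\max(\|X_t\|_k,\|\mu_t\|_k)$ satisfies $m_t\le C+\rho'\max_{1\le j\le p}m_{t-j}$. By induction,
$$
\sup_tm_t\le\max\{m_{1-p},\dots,m_0,\ C/(1-\rho')\}<\infty.\tag{S.1}
$$

*Existence.* By (S.1), the averages $\lambda_n=n^{-1}\sum_{t=p}^{p+n-1}\pi^t(u,\cdot)$ have a weak limit point $\lambda$. The law of $X_t$ given $\mu_t=x$ is linear in $x$ between consecutive integers, hence continuous in total variation. If $M$ is continuous, $\pi$ therefore preserves bounded continuous functions. For such $g$ we have $|\lambda_n(\pi g)-\lambda_n(g)|\le2\sup|g|/n$, so $\lambda$ is invariant.

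If $p_2=0$, then for $t\ge p$ the state $\mathbf U_t$ is a fixed function of the last $2p$ counts. The range of this function is countable and absorbing. By (S.1), the laws of $\mathbf U_t$ are tight on it in the discrete topology. All functions are continuous in that topology, so the same argument works for any $M$.

*Ergodicity.* Let $\lambda$ be any invariant probability. By (3.1),
$$
\lambda(\{a\})=\sum_{t\ge1}2^{-t}\,\mathbb P_\lambda(\mathbf U_t=a)>0.
$$
Let $A$ be a shift-invariant event of $(\mathbf U_t)_{t\ge0}$, and put $h(u)=\mathbb P_u(A)$. Then $h(\mathbf U_t)=\mathbb P_\lambda(A\mid\mathbf U_0,\dots,\mathbf U_t)\to1_A$ in $L^1$. By stationarity $E_\lambda|h(\mathbf U_t)-1_A|$ does not depend on $t$, so it is zero.

Thus, for $\lambda$-almost every $u$, the function $h$ is constant along $\mathbb P_u$-almost every path. By (3.1), $h(u)=h(a)$ for these $u$. So $1_A$ is a.s. constant. The stationary chain, and hence its two-sided extension, is ergodic.

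*Averages, uniqueness and moments.* For $g\in L_1(\lambda)$, Birkhoff's theorem gives the convergence in (3.2) under $\mathbb P_\lambda$. It then holds under $\mathbb P_a$, because $\lambda(\{a\})>0$. So $\mathbb P_a$ determines $\lambda$, which proves uniqueness. The strong Markov property extends (3.2) to $\mathbb E_*$.

Taking $g=1_{\{a\}}$ shows both that (3.2) forces $u\in\mathbb E_*$ and that $\lambda(\mathbb E_*)=1$. Taking $g(\mathbf U_t)=\min(X_t^k,r)$ and using bounded convergence gives $\lambda(g)\le\sup_tE_aX_t^k$. Now let $r\to\infty$ and use (S.1).

Finally, let $p_2=0$, $u\in\mathbb E$ and $\varepsilon>0$. Discrete tightness gives a finite set $F$ with $\mathbb P_u(\mathbf U_t\in F)\ge1-\varepsilon$ for all $t\ge p$. With probability at least $1-\varepsilon$, some state of $F$ is therefore visited infinitely often. On this event $T<\infty$ a.s., by (3.1) and the strong Markov property. Hence $u\in\mathbb E_*$. ∎

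#### Proof of Proposition 3.2

Write (2.2) as $X_t=H(\mu_t,V_t)$. We first show that $H$ is nondecreasing in $\mu$. Fix $U_2$, and let $J(N)=\odot_2(N^{2\tau},U_2)$ and $j=J(N)\le N$. If $j=N$, then $J(N+1)\le N+1=j+1$. Otherwise $N\ge j+1$, and
$$
(N+1)^{2\tau}\le\Big(\frac{j+2}{j+1}\Big)^2N^{2\tau}<\Big(\frac{j+2}{j+1}\Big)^2z_j\le z_{j+1},
$$
because $j(j+2)\le(j+1)^2$. Again $J(N+1)\le j+1$. So $J(N)$ and $N-J(N)$ are both nondecreasing, and hence so is $H$. Since $EH(\mu,V_t)=\mu$,
$$
E|H(\mu,V_t)-H(\mu',V_t)|=|\mu-\mu'|.\tag{S.2}
$$

Consider nonnegative integrable sequences $m_t=m(V_{t-1},V_{t-2},\dots)$ with the complete metric $E|m_0-m_0'|$. By (S.2), the map
$$
m_t\longmapsto M\Big(c+\sum_i\phi_iH(m_{t-i},V_{t-i})+\sum_j\psi_jm_{t-j}\Big)
$$
is a contraction with constant $\rho_0=\sum|\phi_i|+\sum|\psi_j|<1$. Its fixed point gives an integrable stationary solution. This solution is ergodic, being a function of an i.i.d. sequence.

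Run a second chain from any state $u$ with the same $V_t$. By (S.2), $\alpha_t=E|\mu_t^u-\mu_t|=E|X_t^u-X_t|$ satisfies $\alpha_t\le\rho_0\max_{1\le j\le p}\alpha_{t-j}$ for $t>p$. So $\pi^t(u,\cdot)$ converges weakly to the stationary law for every $u$, which gives uniqueness. ∎

#### Proof of Theorem 4.1

Put $e_t=X_t-\mu_t$ and $D_t(v)=\mu_t(\theta+v)-\mu_t$. Then
$$
\ell_t(\theta+v)-\ell_t(\theta)=W_tD_t(v)^2-2W_te_tD_t(v).\tag{S.3}
$$
All terms are integrable by (ii), and the last has mean zero. By (i), $E\ell_t(b)>E\ell_t(\theta)$ for $b\ne\theta$. By continuity and monotone convergence, each such $b$ has a neighbourhood $O$ with $E\inf_O\ell_t>E\ell_t(\theta)$.

Birkhoff's theorem then gives $\inf_OQ_n>Q_n(\theta)$ for all large $n$, almost surely. Finitely many such neighbourhoods cover $\{b\in\Theta:|b-\theta|\ge\varepsilon\}$, so eventually $|\hat\theta_n-\theta|<\varepsilon$. ∎

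#### Two lemmas

**Lemma S1.** *Let $q\ge2$ be even, and let $\|\cdot\|$ be the norm of $L^q(\omega)$ for a finite measure $\omega$. Let $y_t$ be adapted, jointly measurable random functions with $E\|y_t\|^2<\infty$ and $E\{y_t(h)\mid\mathcal F_{t-1}\}=0$ for each $h$. Then*
$$
E\Big\|\sum_{t=1}^ny_t\Big\|^2\le(q-1)\sum_{t=1}^nE\|y_t\|^2.
$$

*Proof.* For linearly independent $x,y\in L^q(\omega)$, the function $I(s)=\int(x+sy)^q\,d\omega$ is a positive polynomial. Since $2/q\le1$, Hölder's inequality gives
$$
(I^{2/q})''\le\tfrac2qI^{2/q-1}I''=2(q-1)I^{2/q-1}\int(x+sy)^{q-2}y^2\,d\omega\le2(q-1)\|y\|^2.
$$
Put $x^*=\|x\|^{2-q}x^{q-1}$, with $0^*=0$. Taylor's formula yields
$$
\|x+y\|^2\le\|x\|^2+2\int x^*y\,d\omega+(q-1)\|y\|^2.
$$
For dependent $x,y$ this inequality is immediate. Take $x=\sum_{s<t}y_s$ and $y=y_t$. Since $\int|x^*y|\,d\omega\le\|x\|\|y\|$, Fubini's theorem shows that the middle term has mean zero. Sum over $t$. ∎

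**Lemma S2.** *Let $f_t$ be adapted, identically distributed, differentiable random functions on $\{v\in\mathbb R^d:|v|<2\delta\}$. Suppose that*
$$
E\{f_t(v)\mid\mathcal F_{t-1}\}=0,\qquad f_t(0)=0,\qquad\nabla f_t(0)=0,
$$
*and that the Lipschitz constant $A_t=\sup|\nabla f_t|$ is square integrable. Then*
$$
\sup_{|v|\le\delta}\frac{|\sum_{t=1}^nf_t(v)|}{1+n|v|^2}\to0\quad\text{in probability.}
$$

*Proof.* Let $q=2d$, $F_n(h)=\sum_{t\le n}f_t(h/\sqrt n)$ and
$$
\|F\|^q=\int_{|h|<2\delta\sqrt n}\frac{|F(h)|^q}{(1+|h|)^{2q}}\,dh.
$$
The functions $1$ and $|h|^q$ are integrable against this weight over all of $\mathbb R^d$, since $q>d$. By dominated convergence, the partial derivatives of $f_t$ are also martingale differences. Lemma S1 gives
$$
E\|\partial_iF_n\|^2\le C\,EA_1^2,\qquad E\|F_n\|^2\le(q-1)E\big\|\sqrt nf_1(\cdot/\sqrt n)\big\|^2\to0.\tag{S.4}
$$
The limit holds by dominated convergence, because $\sqrt nf_1(h/\sqrt n)$ tends to zero and is bounded in absolute value by $A_1|h|$.

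Let $\delta\sqrt n>1$, $|h|\le\delta\sqrt n$ and $0<r\le1$. For $|y|\le1$,
$$
F_n(h)=F_n(h+ry)-\int_0^ry^{\mathsf T}\nabla F_n(h+sy)\,ds.
$$
Average over $y$ in the unit ball. For any $F$ and $0<s\le1$, Hölder's inequality bounds the average of $|F(h+sy)|$ by $Cs^{-d/q}(2+|h|)^2\|F\|$. As $d/q=1/2$,
$$
\frac{|F_n(h)|}{1+|h|^2}\le Cr^{-1/2}\|F_n\|+Cr^{1/2}\sum_{i=1}^d\|\partial_iF_n\|,
$$
where $C$ depends only on $d$. Take the supremum over $h$ and then expectations. Using (S.4), let $n\to\infty$ and then $r\to0$. ∎

#### Proof of Theorem 4.2

Let $\mathcal B$ have radius $2\delta$. We treat the two terms of (S.3) in turn.

*The martingale term.* Subtracting from $W_t\{X_t-\mu_t(b)\}\nabla\mu_t(b)$ its conditional mean given $\mathcal F_{t-1}$ leaves $W_te_t\nabla\mu_t(b)$. That mean is a sum over the possible values of $X_t$, so the identity holds for all $b$ at once. Hence
$$
W_t|e_t|G_t\le S_t+E(S_t\mid\mathcal F_{t-1})\in L^2.
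$$
Lemma S2 therefore applies to $f_t(v)=W_te_t\{D_t(v)-v^{\mathsf T}g_t\}$. Also, the central limit theorem gives
$$
Z_n=n^{-1/2}\sum_{t=1}^nW_te_tg_t\Rightarrow N(0,\Gamma_1).
$$

*The quadratic term.* For $0<\varepsilon\le\delta$, put
$$
R_t(\varepsilon)=\sup_{0<|v|\le\varepsilon}\frac{W_t|D_t(v)^2-(v^{\mathsf T}g_t)^2|}{|v|^2}\le W_tG_t^2.
$$
Differentiability and dominated convergence give $ER_1(\varepsilon)\to0$ as $\varepsilon\to0$. By Birkhoff's theorem, applied to $R_t(\varepsilon)$ and $W_tg_tg_t^{\mathsf T}$,
$$
\limsup_n\sup_{0<|v|\le\varepsilon}\frac{|\sum_{t\le n}W_tD_t(v)^2-nv^{\mathsf T}K_1v|}{n|v|^2}\le ER_1(\varepsilon)\quad\text{a.s.}
$$

*Conclusion.* Summing (S.3) now shows that, for any random $h_n=o_{\mathbb P}(\sqrt n)$,
$$
Q_n(\theta+h_n/\sqrt n)-Q_n(\theta)=h_n^{\mathsf T}K_1h_n-2h_n^{\mathsf T}Z_n+o_{\mathbb P}(1+|h_n|^2).
$$
This applies to $\hat h_n=\sqrt n(\hat\theta_n-\theta)$ by Theorem 4.1, and to $h_n^*=K_1^{-1}Z_n=O_{\mathbb P}(1)$. With probability tending to one, $\theta+h_n^*/\sqrt n\in\Theta$, and then $Q_n(\hat\theta_n)\le Q_n(\theta+h_n^*/\sqrt n)$. Subtracting the two expansions gives
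$$
(\hat h_n-h_n^*)^{\mathsf T}K_1(\hat h_n-h_n^*)\le o_{\mathbb P}(1)\,\big(1+|\hat h_n-h_n^*|^2\big).
$$
Since $K_1$ is positive definite, $\hat h_n=K_1^{-1}Z_n+o_{\mathbb P}(1)$, and the theorem follows. ∎

## References

Aknouche, A. & Francq, C. (2021) Count and duration time series with equal conditional stochastic and mean orders. *Econometric Theory* **37**: 248–280.

Aknouche, A. & Francq, C. (2023) Two-stage weighted least squares estimator of the conditional mean of observation-driven time series models. *Journal of Econometrics* **237**: 105174.

Billingsley, P. (1961) The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society* **12**: 788–792.

Evans, L. C. (2010) *Partial Differential Equations*, 2nd ed. Providence: American Mathematical Society.

Kachour, M. (2009) p-order rounded integer-valued autoregressive (RINAR(p)) process. arXiv:0902.1598.

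Klimko, L. A. & Nelson, P. I. (1978) On conditional least squares estimation for stochastic processes. *Annals of Statistics* **6**: 629–642.

Krylov, N. & Bogoliubov, N. (1937) La théorie générale de la mesure dans son application à l'étude des systèmes dynamiques de la mécanique non linéaire. *Annals of Mathematics* **38**: 65–113.

Liu, T. & Yuan, X. (2024) Semiparametric mean and variance joint models with Laplace link functions for count time series. arXiv:2404.18421.

Lu, Y. & Zhu, F. (2026) Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

Meyn, S. & Tweedie, R. L. (2009) *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge: Cambridge University Press.

Neumann, M. H. (2011) Absolute regularity and ergodicity of Poisson count processes. *Bernoulli* **17**: 1268–1284.

Newey, W. K. & McFadden, D. (1994) Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. IV, 2111–2245. Amsterdam: Elsevier.

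Nishiyama, Y. (2000) Weak convergence of some classes of martingales with jumps. *Annals of Probability* **28**: 685–712.

Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* **22**: 1679–1706.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20**: 595–601.

Weiß, C. H., Zhu, F. & Hoshiyar, A. (2022) Softplus INGARCH models. *Statistica Sinica* **32**: 1099–1120.

Yoshida, N. (2011) Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Annals of the Institute of Statistical Mathematics* **63**: 431–479.

Zinn, J. (1977) A note on the central limit theorem in Banach spaces. *Annals of Probability* **5**: 283–286.
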